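# A short proof of the validity of the totally asynchronous auction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Bertsekas and Castañon on the totally asynchronous auction algorithm. The theorem concerns feasible, possibly sparse, assignment problems with $n$ persons and $n$ objects. If the starting point satisfies $\epsilon$-complementary slackness, bidding does not stall, and old prices eventually go out of use, then the algorithm terminates within $n\epsilon$ of the optimum. We obtain both termination and optimality from one inequality, the sum of the slackness conditions of the current assignment. The argument also bounds the number of accepted bids independently of the delays.

*Keywords.* Assignment problem; auction algorithm; asynchronous computation; $\epsilon$-complementary slackness; finite termination.

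## 1. Introduction

We consider the problem of matching $n$ persons with $n$ objects so that the sum of the benefits of the matched pairs is as large as possible. In the auction algorithm of Bertsekas [2], persons who have no object compete by offering higher prices, and an object changes hands whenever its price goes up. Bertsekas and Castañon [4, Proposition 1] showed that the method remains valid when bids are computed from outdated prices, with no bound on the delays, provided that bidding continues and old prices eventually go out of use.

The difficult part of their theorem is termination. When every person may take every object, an unassigned object is an alternative open to all bidders, and its price holds down the others. This gives a well-known short proof for dense problems (see e.g. [4, Section 2] and [10, Proposition 6.4]). In a sparse problem a bidder may have no access to an unassigned object, and the proof must use the existence of a complete assignment.

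In this paper we show that the calculation which proves optimality also resolves this difficulty. We fix a complete assignment $\sigma$, and for each assigned person $i$ we compare the object held with $\sigma(i)$. If everyone is assigned, the sum of these comparisons is the usual error bound. If some person $i$ is unassigned, the same sum bounds the price of $\sigma(i)$. Every bidder thus has an alternative of bounded price, just as in a dense problem. By counting only the accepted bids, we need the assumptions on timing only after the prices have stopped changing.

The proof of Bertsekas and Castañon [4] is the simplest one known to us for the full theorem. It introduces the sets of persons and of objects involved in infinitely many bids, and shows that the prices of these objects diverge despite the delays. It then shows that these persons have no other admissible objects and that they outnumber the objects, which contradicts feasibility. Optimality is established separately through a dual bound. The same plan is used for the synchronous algorithm in [3]. The proof below keeps the standard verification of $\epsilon$-complementary slackness, but it needs neither the two limiting sets nor any of the facts about them. As noted in [4], the theorem can also be inferred, with considerably more effort, from the analysis of asynchronous $\epsilon$-relaxation in [5].

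Bertsekas and Eckstein [5], and Khosla and Anand [8], have bounded prices by adding slackness conditions along paths. Konrad et al. [9] have recently used augmenting paths in a similar way for an unweighted auction. For the sequential algorithm, path arguments already give a bid count of the same order as ours. They require finding a suitable path, a step that does not arise here.

The closest precedent for our inequality is the analysis of scaling by Gabow and Tarjan [6]. They compare an incomplete matching with a complete one in order to bound the dual changes at the unmatched vertices; see also Goldberg and Kennedy [7]. Assadi et al. [1] have used a related sum of bidder utilities to prove an approximation guarantee. The summation idea is therefore not new. Our contribution is to observe that, together with the acceptance test for bids, it proves the whole asynchronous theorem.

In the next Section we fix the notation. In Section 3 we describe the algorithm and prove its validity, without relying on any other result. In Section 4 we discuss the role of the delays.

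## 2. The assignment problem

Persons and objects are both numbered $1,\ldots,n$. Person $i$ may take any object $j$ of a set $A(i)$, for a real benefit $a_{ij}$. As in [4], each $A(i)$ has at least two elements, so that a second best object always exists.

An *assignment* is a set $S$ of pairs $(i,j)$ with $j\in A(i)$, in which no person and no object occurs twice. It is *complete* if it has $n$ pairs, and the problem is *feasible* if a complete assignment exists. We also write a complete assignment as a permutation $\sigma$ with $\sigma(i)\in A(i)$ for all $i$. It is *optimal* if it maximizes the total benefit $\sum_i a_{i\sigma(i)}$.

Fix $\epsilon>0$. Given prices $p_1,\ldots,p_n$, the *value* of object $j$ to person $i$ is $a_{ij}-p_j$. An assignment $S$ and the prices satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS) if no assigned person can gain more than $\epsilon$ in value by changing objects. We use this condition in the form

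$$p_j-p_k\le a_{ij}-a_{ik}+\epsilon\qquad\text{for all }(i,j)\in S,\ k\in A(i). \tag{1}$$

## 3. The totally asynchronous auction algorithm

The model is that of [4, Section 3]. At each time $t=0,1,\ldots$ we have

- $p_j(t)$, the price of object $j$;
- $S(t)$, the current assignment;
- $U(t)$, the set of persons left unassigned by $S(t)$;
- $R(t)\subset U(t)$, the set of persons whose bid is ready.

A person $i\in R(t)$ has read the price of each $k\in A(i)$ at two times, which are arbitrary subject to $0\le\tau_{ik}(t)\le\bar\tau_{ik}(t)\le t$. The first readings determine a best object

$$j_i(t)\in\arg\max_{k\in A(i)}\{a_{ik}-p_k(\tau_{ik}(t))\}. \tag{2}$$

The second readings determine the best value among the other objects,

$$w_i(t)=\max_{k\in A(i),\,k\ne j_i(t)}\{a_{ik}-p_k(\bar\tau_{ik}(t))\}, \tag{3}$$

and the bid of $i$ for $j_i(t)$ is

$$\beta_i(t)=a_{ij_i(t)}-w_i(t)+\epsilon. \tag{4}$$

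Whenever $R(t)$ is nonempty, the members of an arbitrary nonempty subset of $R(t)$ submit their bids. An object $j$ that receives bids selects a highest one, and *accepts* it if and only if it is at least $p_j(t)+\epsilon$. In that case the bid becomes the price $p_j(t+1)$, and the bidder replaces the previous holder of $j$, if there is one. All other objects keep their prices and holders.

Since each bidder is unassigned and bids for a single object, $S(t+1)$ is again an assignment. The algorithm *terminates* at the first time at which $U(t)$ is empty.

The timing is subject to two conditions, which say that bidding does not stall and that old prices go out of use.

**Assumption 1.** If $U(t)\neq\emptyset$, then $R(t')\neq\emptyset$ for some $t'\ge t$.

**Assumption 2.** For each $i$ and $k\in A(i)$, we have $\tau_{ik}(t)\to\infty$ as $t\to\infty$.

We denote by $D$ the largest difference between two initial values of one person:

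$$D=\max_i\ \max_{j,k\in A(i)}\big\{(a_{ij}-p_j(0))-(a_{ik}-p_k(0))\big\}\ge 0.$$

The following is Proposition 1 of [4], with a count of the accepted bids added.

**Proposition 1.** *Suppose that the problem is feasible, that the initial assignment and prices satisfy $\epsilon$-CS, and that Assumptions 1 and 2 hold. Then $\epsilon$-CS holds at all times, and the algorithm terminates after accepting at most $n^2(1+D/\epsilon)$ bids. The total benefit of the final assignment is within $n\epsilon$ of the maximum. If the benefits are integer and $\epsilon<1/n$, the final assignment is optimal.*

**Proof.** The last assertion follows from the preceding one, because two integers that differ by less than 1 are equal. For the others we may take all initial prices to be zero. Indeed, subtracting $p_j(0)$ from the benefits, prices and bids of each object $j$ changes no value and no decision of the algorithm, and it shifts the total benefits of all complete assignments equally. Prices are then nonnegative and nondecreasing, and $a_{ij}-a_{ik}\le D$ for $j,k\in A(i)$. An unassigned object has never accepted a bid, so its price is zero.

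(a) *Slackness.* Suppose that object $j$ accepts the bid of person $i$ at time $t$, and let $k\in A(i)$, $k\ne j$. An old price is at most the current one, so Eq. (3) gives $w_i(t)\ge a_{ik}-p_k(t)$. By the acceptance test and Eq. (4),

$$p_j(t)+\epsilon\ \le\ p_j(t+1)\ \le\ p_k(t)+a_{ij}-a_{ik}+\epsilon. \tag{5}$$

Since $p_k(t)\le p_k(t+1)$, the pair $(i,j)$ satisfies (1) when it enters the assignment, the case $k=j$ being trivial. The initial pairs satisfy (1) by hypothesis. While a pair $(i,j)$ stays in the assignment, $p_j$ is fixed and no other price falls. Hence $\epsilon$-CS holds at all times.

(b) *Summation.* Let $\sigma$ be an optimal complete assignment. The sum of all prices equals $\sum_i p_{\sigma(i)}(t)$. It also equals $\sum_{(i,j)\in S(t)}p_j(t)$, because unassigned objects have price zero. Therefore, using (1), we have for every $t$

$$\sum_{i\in U(t)}p_{\sigma(i)}(t)=\sum_{(i,j)\in S(t)}\big(p_j(t)-p_{\sigma(i)}(t)\big)\le\sum_{(i,j)\in S(t)}\big(a_{ij}-a_{i\sigma(i)}+\epsilon\big). \tag{6}$$

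If $U(t)$ is empty, the left side is zero, and (6) says that $S(t)$ is within $n\epsilon$ of being optimal.

(c) *Counting.* Suppose that the $m$th bid accepted by object $j$ comes from person $i$ at time $t$. Then $i\in U(t)$ and $S(t)$ has at most $n-1$ pairs, so (6) gives $p_{\sigma(i)}(t)\le(n-1)(D+\epsilon)$. Also $p_j(t)\le p_{\sigma(i)}(t)+D$; this is trivial if $j=\sigma(i)$, and otherwise follows from (5) with $k=\sigma(i)$. Each of the $m-1$ earlier acceptances raised $p_j$ by at least $\epsilon$, so

$$m\epsilon\le p_j(t)+\epsilon\le n(D+\epsilon).$$

Thus the $n$ objects together accept at most $n^2(1+D/\epsilon)$ bids.

(d) *Termination.* By (c), no bid is accepted from some time $T$ on, and the prices and the assignment then stay fixed. Suppose that $U(T)\neq\emptyset$. By Assumption 1, bids are submitted at arbitrarily late times. By Assumption 2, some person $i$ therefore bids at a time $t\ge T$ using only prices read at time $T$ or later, which are the current prices. For $j=j_i(t)$, Eqs. (2) and (3) give $w_i(t)\le a_{ij}-p_j(t)$, that is, $\beta_i(t)\ge p_j(t)+\epsilon$. So $j$ accepts a bid at time $t$, a contradiction. Hence $U(T)=\emptyset$. □

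## 4. The role of the delays

Parts (a)–(c) of the proof use neither Assumption 1 nor Assumption 2. All they need to know about a price reading is that it does not exceed the current price. The reason can be seen in the outer terms of Eq. (5), which give

$$a_{ij}-p_j(t)\ge a_{ik}-p_k(t)\qquad\text{for all }k\in A(i).$$

Thus an accepted bid is always for an object that is best at the *current* prices, however old the bidder's information may be. Delays can cause many bids to be rejected, but they do not affect the bound on the number accepted.

When the delays are bounded, this count becomes a time bound. In addition to the hypotheses of Proposition 1, suppose that for some integer $B\ge0$ all readings satisfy $\tau_{ik}(t)\ge t-B$, and that Assumption 1 holds with $t'\le t+B$. If $U(t)\ne\emptyset$, then a bid is accepted at one of the times $t,\ldots,t+2B$. Otherwise the prices and the assignment would be fixed over these times, and a bid would be submitted between $t+B$ and $t+2B$. That bid would use current prices and force an acceptance, as in part (d). The algorithm therefore terminates no later than time $(2B+1)\,n^2(1+D/\epsilon)$.

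## 5. Conclusions

We have proved the theorem of Bertsekas and Castañon under its original hypotheses, which allow sparse problems, arbitrary starting points satisfying $\epsilon$-CS, simultaneous bids, and unbounded delays. Termination needs no combinatorial argument of its own: inequality (6) bounds the prices while the assignment is incomplete, and it bounds the error once the assignment is complete.
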